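# Solving Low-Dimensional Dec-POMDPs at the Complexity of POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Planning in decentralized partially observable Markov decision processes (Dec-POMDPs) is NEXP-hard, even approximately. Occupancy-state solvers were motivated by the hypothesis that the agents' experience is often nearly low-dimensional. We prove that this hypothesis, with dimension read as linear dimension, removes a whole exponential. Suppose that under one near-optimal policy, each occupancy state is close to an array whose features span at most $d$ dimensions. Then near-optimal planning is possible in space polynomial in $d$, the model size and the inverse accuracy. If an optimal policy has dimension at most $d$ with no error, an exactly optimal policy can be found in singly exponential time. The agents may communicate throughout and may need exponentially many history clusters. The proof constructs a list of local policies that does not depend on the environment and whose log-size, $\tilde O(d^2T)$ at horizon $T$, is optimal up to logarithmic factors. In contrast, planning remains NEXP-hard when an optimal policy keeps the agents' memories statistically independent at every step.

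## 1 Introduction

Dec-POMDPs model teams of agents that pursue a common reward using private observations. Finite-horizon planning is PSPACE-complete for one agent [Papadimitriou and Tsitsiklis, 1987]. For two agents it is NEXP-complete [Bernstein *et al.*, 2002], and approximation does not help [Rabinovich *et al.*, 2003]. A central goal of the field is to find structure that closes this gap.

Dibangoye *et al.* [2013] proposed a candidate. They recast a Dec-POMDP as an MDP over *occupancy states*, which are joint distributions of the state and the agents' histories. Each history has a *feature*, namely its slice of the occupancy state. They argued that the histories met in practice lie close to a low-dimensional set. Their algorithm, FB-HSVI, exploits this by merging histories with proportional features and discarding old observations.

Two obstacles separate this idea from a complexity guarantee. First, a space of dimension $d$ contains exponentially many well-separated directions. Merging can therefore leave exponentially many clusters and doubly exponentially many decision rules. Second, dimension depends on the policy. A good policy may keep it small by forgetting at the right moments, while other policies make it exponential. The planner knows neither the good policy nor its subspaces.

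We overcome both obstacles. For a joint policy $\sigma$ with value $v(\sigma)$, let $\Delta_d(\sigma)$ be the total $\ell_1$ distance from its occupancy states to arrays of dimension at most $d$. Our main result is an algorithm that, for **every** Dec-POMDP with rewards in $[0,1]$, returns a policy of value at least

$$\sup_\sigma\,\big[v(\sigma)-12\,T\,\Delta_d(\sigma)\big]-\epsilon. \tag{1}$$

Its running time is exponential in a polynomial of the model size, $d$ and $\log(1/\epsilon)$. The constant 12 does not depend on the dimension or on the number of agents. When $1/\epsilon$ is polynomial, the algorithm can be run in polynomial space, so the problem has the same complexity as approximate POMDP planning.

The key fact is that everything an agent needs to know about its teammates and environment fits in $\tilde O(d^2T)$ bits, when the team size and the action and observation sets are fixed. From these bits it recovers a suitable policy by linear programming. We also prove two lower bounds: this number of bits is nearly optimal, and dimension cannot be replaced by mutual information.

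Section 2 gives background. Section 3 reduces the problem of each agent to a linear program, and Section 4 presents the algorithm and its guarantees. Section 5 proves the lower bounds.

## 2 Background and related work

We begin with the model and then discuss earlier ways of exploiting structure.

### 2.1 Dec-POMDPs, controllers and occupancy states

A Dec-POMDP has $n$ agents, a finite state set $S$, finite action and observation sets $A_i$ and $Z_i$, and an initial distribution $b^0$. At step $t=0,\dots,T-1$, joint action $a$ in state $s$ earns $R^t(s,a)\in[0,1]$. It leads to state $s'$ and joint observation $z$ with probability $p^t(s',z\mid s,a)$. In complexity statements, these quantities are given as rational tables, one per step, of total length $N$.

We represent policies so that forgetting is explicit. A *controller* $\sigma_i$ has finite node sets $M_i^0,\dots,M_i^{T-1}$, where $M_i^0$ is a singleton. At node $m$, the agent draws an action $a$ from $\pi_i^t(\cdot\mid m)$. After observing $z$, it draws its next node from $\lambda_i^t(\cdot\mid m,a,z)$. There is no bound on the number of nodes, so policy trees, clustered policies and sliding windows are all controllers. The optimal value $v^*$ is attained by deterministic policy trees.

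The *occupancy state* $\eta^t$ of a joint controller $\sigma=(\sigma_1,\dots,\sigma_n)$ is the distribution of the state and the $n$ nodes at step $t$. It satisfies

$$\eta^{t+1}=\eta^tP^t_\sigma,\qquad v(\sigma)=\sum_{t=0}^{T-1}\langle R^t_\sigma,\eta^t\rangle,$$

where $P_\sigma^t$ is a stochastic matrix and $R_\sigma^t$ has entries in $[0,1]$. Throughout, $\|\cdot\|$ is the $\ell_1$ norm. Between distributions, the $\ell_1$ distance is twice the Hajnal measure used by Dibangoye *et al.* [2013].

### 2.2 Exploiting structure in Dec-POMDPs

General exact solvers combine search or dynamic programming with compression [Boularias and Chaib-draa, 2008; Oliehoek *et al.*, 2009; Dibangoye *et al.*, 2013; Koops *et al.*, 2023]. Error bounds are known for planning with a given lossy compression [Dibangoye *et al.*, 2013; Kao and Subramanian, 2022]. These methods still optimize over assignments of actions to the compressed histories.

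A second line of work restricts the model. Information sharing together with observability conditions allows quasi-polynomial planning [Liu and Zhang, 2023; Liu *et al.*, 2026]. One-round games with independent questions can be approximated by subsampling [Aaronson *et al.*, 2014], and matrix games of fixed rank admit approximation schemes [Kannan and Theobald, 2010].

Closest to our approach are the coverage set algorithm [Becker *et al.*, 2004], bilinear programming with dimension reduction [Petrik and Zilberstein, 2009], and influence-based abstraction [Witwicki and Durfee, 2010; Oliehoek *et al.*, 2021]. We take from them the idea of enumerating summaries of the other agents and solving a local problem for each. Their summaries are small when the model limits interaction. Our hypothesis concerns only the current memories under one unknown policy. To our knowledge, no singly exponential algorithm was known under this hypothesis.

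## 3 Low-dimensional Dec-POMDPs as local linear programs

This section shows that the choice of one agent's controller can be delegated to a linear program with a short description.

### 3.1 Preliminary definitions

Let $x$ be a real array indexed by $S\times M_1\times\dots\times M_n$. The *feature* of a node $m\in M_i$ is the slice $\phi_m=x(\cdot,m,\cdot)\in\mathbb R^{S\times M_{-i}}$. We write $\dim x\le d$ if, for every agent, the features of its nodes span at most $d$ dimensions. Define

$$\Delta_d(\sigma)=\sum_{t=1}^{T-1}\min\{\|\eta^t-x\| : \dim x\le d\}.$$

The minima exist because rank constraints define closed sets. The approximating arrays may have negative entries, and those at different steps need not be related. We say that $\sigma$ has *dimension at most $d$* if $\Delta_d(\sigma)=0$.

Controllers with $d$ nodes per step have dimension at most $d$. Every single-agent controller has dimension at most $|S|$. Further examples come from conditional independence. Suppose that a random variable $\Omega\in\{0,\dots,d\}$ makes the state and the $n$ nodes at step $t$ mutually independent given each nonzero value. Then $\eta^t$ is within $\Pr(\Omega=0)$ of a sum of $d$ product arrays, which has dimension at most $d$.

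The next example shows that low dimension requires neither few clusters nor weakly correlated histories.

**Proposition 1.** *For every $k$, there is a two-agent Dec-POMDP of size polynomial in $k$ whose optimal value 1 is attained in dimension at most $2k$. Every joint controller of value at least $3/4$ has at least $2^{k/6}$ nodes, and gives the two agents' histories at least $k/6$ bits of mutual information.*

*Proof.* The environment secretly draws a uniform index $j\le k$. Agent 1 observes fair bits $X_1,\dots,X_k$, and the state records $(j,X_j)$. For the next $k$ steps, agent 2 observes the binary actions of agent 1. Agent 2 is then told $j$ and earns 1 for announcing $X_j$.

Let agent 1 send the bits, erasing each as it is sent, and let agent 2 store them. This earns 1. The two nodes are always independent given the state, so the dimension is at most $2k$.

For the lower bound we use the random access code argument [Nayak, 1999]. Let $m$ be agent 2's node just before $j$ is announced. The index $j$ is independent of $(X,m)$. If the value is at least $3/4$, Fano's inequality and concavity of the binary entropy $h_2$ give $I(X;m)\ge\sum_lI(X_l;m)\ge k(1-h_2(1/4))>k/6$. This bounds the number of nodes and, by data processing, the information between histories. □

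### 3.2 Formulation and properties

**Surrogate occupancy states**

We optimize a controller together with a low-dimensional account of its behavior, and charge for inconsistencies in that account. A *surrogate* for $\sigma$ is a sequence $x=(x^0,\dots,x^{T-1})$, indexed like the occupancy states, with $x^0=\eta^0$ and $\dim x^t\le d$. Its *gain*, *defect* and *penalized value* are

$$G=\sum_{t=0}^{T-1}\langle R_\sigma^t,x^t\rangle,\qquad E=\sum_{t=0}^{T-2}\|x^{t+1}-x^tP_\sigma^t\|,\qquad \Phi_c(\sigma,x)=G-cE.$$

**Lemma 1.** *Let $c\ge2T$.*

*(a) Every surrogate satisfies $\Phi_c(\sigma,x)\le v(\sigma)$.*

*(b) If $\Phi_c(\sigma,x)\ge0$, then $\|x^t\|\le2$ for all $t$.*

*(c) Some surrogate satisfies $\Phi_c(\sigma,x)\ge v(\sigma)-(2c+1)\Delta_d(\sigma)$.*

*Proof.* Stochastic matrices do not increase the $\ell_1$ norm, so induction gives $\|x^t-\eta^t\|\le E$. Hence $G\le v(\sigma)+TE$ and $\Phi_c\le v(\sigma)-TE$, proving (a). If $\Phi_c\ge0$, then $E\le v(\sigma)/T\le1$, proving (b). For (c), choose the minimizers in the definition of $\Delta_d$. Then $G\ge v(\sigma)-\Delta_d(\sigma)$. Also $\|x^{t+1}-x^tP^t_\sigma\|\le\|x^{t+1}-\eta^{t+1}\|+\|x^t-\eta^t\|$, so $E\le2\Delta_d(\sigma)$. □

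**Encoding the rest of the system**

We use two results on normed spaces.

**Fact 1** (Auerbach's lemma [Lindenstrauss and Tzafriri, 1977]). *Every finite-dimensional normed space has a basis of unit vectors $f_j$ such that $\max_j|u_j|\le\|\sum_ju_jf_j\|$ for all coefficients $u$.*

**Fact 2** ([Talagrand, 1990]; see also [Cohen and Peng, 2015, Theorem 1.1]). *There is a constant $C$ such that, for every $n\ge1$ and every matrix $H$ with $K\ge2$ columns, some matrix $\tilde H$ with $\lceil Cn^2K\log K\rceil$ rows satisfies $\|Hy\|\le\|\tilde Hy\|\le(1+1/n)\|Hy\|$ for all $y$.*

Bases of the first kind, also called barycentric spanners, have been used to avoid conditioning assumptions in low-rank sequence models [Liu and Moitra, 2025]. They serve the same purpose here.

Fix an agent $i$, write $A$ and $Z$ for its actions and observations, and let $0<\epsilon\le1$. Set

$$K=d(|A||Z|+1),\qquad r=\lceil Cn^2K\log K\rceil.$$

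Let $\beta$ be the largest power of $1/2$ not exceeding $\epsilon/(42nT^2rK)$, and put $\gamma=4TrK\beta$.

An *annotation* of the agent's controller is a sequence of maps $u^t:M_i^t\to\mathbb R^d$. We require that $u^0$ equals the first unit vector $e_1$ and that $\sum_m\|u^t(m)\|_\infty\le2$ for every $t$. For $m'\in M_i^{t+1}$, define $y^t(m')\in\mathbb R^K$ by the blocks

$$y^t_{a,z}(m')=\sum_m\pi^t(a\mid m)\,\lambda^t(m'\mid m,a,z)\,u^t(m),\qquad y^t_*(m')=u^{t+1}(m').$$

These vectors are linear in $u$. For arbitrary maps $u^t$, the triangle inequality gives

$$\sum_{m'}\|y^t(m')\|\le K\max_{t'}\sum_m\|u^{t'}(m)\|_\infty. \tag{2}$$

A *code* consists of vectors $\rho_a^t\in[-1,1]^d$ and $r\times K$ matrices $H^t$. All entries are integer multiples of $\beta$, and every column of $H^t$ has norm at most $12T$. A code assigns to each annotated controller the *score*

$$F(\sigma_i,u)=\sum_{t=0}^{T-1}\sum_{m,a}\pi^t(a\mid m)\langle\rho_a^t,u^t(m)\rangle-\sum_{t=0}^{T-2}\sum_{m'}\|H^ty^t(m')\|. \tag{3}$$

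The score refers neither to the state space nor to the other agents. The following lemma shows that it can nevertheless stand in for them. Replacing one controller also preserves a low-dimensional surrogate for all agents, which will let us repeat the step.

**Lemma 2.** *Let $x$ be a surrogate for $\sigma$ with $\|x^t\|\le2$ for all $t$, and let $0\le c\le6T$. There is a code with the following properties.*

*(a) Some annotation $u$ of $\sigma_i$ has $F(\sigma_i,u)\ge\Phi_{(1+1/n)c}(\sigma,x)-\gamma$.*

*(b) For every annotated controller $(\sigma_i',u')$, the joint controller $\sigma'=(\sigma_i',\sigma_{-i})$ has a surrogate $x'$ with $\Phi_c(\sigma',x')\ge F(\sigma_i',u')-\gamma$.*

*Proof.* Apply Fact 1 to the span of agent $i$'s features in $x^t$. Padding with zero vectors and zero coefficients gives $f_1^t,\dots,f_d^t$ in that span, each of norm at most 1, such that

$$\phi_m=\sum_ju_j^t(m)f_j^t,\qquad\|u^t(m)\|_\infty\le\|\phi_m\|.$$

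At $t=0$, take $f_1^0=b^0$. Since $\sum_m\|\phi_m\|=\|x^t\|\le2$, the maps $u^t$ form an annotation.

Given any $(\sigma_i',u')$, define $x'^t$ by giving node $m$ of $\sigma_i'$ the feature $\sum_j u'^{\,t}_j(m)f_j^t$. For $(\sigma_i,u)$ itself, this returns $x$.

We check that $x'$ is a surrogate. It starts at $\eta^0$, and agent $i$'s features span at most $d$ dimensions. Each $f_j^t$ is a linear combination of the old features. Thus $x'^t$ is obtained from $x^t$ by a linear map acting only on the index of agent $i$. The features of any other agent all undergo this same linear map, so the dimension of their span cannot increase.

Next we compute the gain $G'$ and defect $E'$ of $(\sigma',x')$. Let $R_a^t(s,m_{-i})\in[0,1]$ be the expected reward when agent $i$ plays $a$ and the others follow $\sigma_{-i}$. Then $G'$ equals the first sum in (3), with $\rho^t_{a,j}$ replaced by

$$\bar\rho^t_{a,j}=\langle R_a^t,f_j^t\rangle\in[-1,1].$$

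Let $P_{a,z}^t$ give the probability that agent $i$ observes $z$ and that $(s,m_{-i})$ moves to $(s',m'_{-i})$, when it plays $a$. This matrix is substochastic. The feature of $m'$ in $x'^{\,t+1}-x'^{\,t}P_{\sigma'}^t$ is

$$\sum_jy^t_{*,j}(m')f_j^{t+1}-\sum_{a,z,j}y^t_{a,z,j}(m')\,f_j^tP^t_{a,z}\;=:\;\bar H^ty^t(m'),$$

where $y$ is computed from $(\sigma_i',u')$. Hence $E'=\sum_{t,m'}\|\bar H^ty^t(m')\|$. Every column of $\bar H^t$ has norm at most 1, and neither $\bar\rho$ nor $\bar H$ depends on $(\sigma_i',u')$.

Let $\tilde H^t$ be obtained from $\bar H^t$ by Fact 2. With $\bar\rho$ and $c\tilde H$ in place of $\rho$ and $H$, expression (3) lies between $G'-(1+1/n)cE'$ and $G'-cE'$. The columns of $c\tilde H^t$ have norm at most $12T$.

Round the entries of $\bar\rho$ and $c\tilde H$ toward zero to multiples of $\beta$. This gives a code. It changes the first sum in (3) by at most $2Td\beta$ and, by (2), the second by at most $2TrK\beta$. Therefore

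$$\Phi_{(1+1/n)c}(\sigma',x')-\gamma\le F(\sigma_i',u')\le\Phi_c(\sigma',x')+\gamma$$

for every annotated controller. Both claims follow. □

**The local linear program**

It remains to maximize the score over controllers of unbounded size. Let $\Gamma=\beta\mathbb Z^d\cap[-2,2]^d$. A *move* is a triple $(g,a,h)$ with $g\in\Gamma$, $a\in A$ and $h:Z\to\Gamma$. Let $Q$ be the set of sequences $q=(q^0,\dots,q^{T-1})$ of distributions over moves, where step 0 has only the moves with $g=e_1$.

Each $q\in Q$ defines a controller $\sigma_q$ with initial node $e_1$ and later node sets $\Gamma$. Its rules and annotation are

$$\pi^t(a\mid g)=q^t(a\mid g),\qquad\lambda^t(g'\mid g,a,z)=q^t\big(h(z)=g'\mid g,a\big),\qquad u_q^t(g)=q^t(g)\,g.$$

Rules conditioned on null events are arbitrary. The marginal $q^t(g)$ is only a weight and need not be the probability of visiting $g$. In particular, no constraint links different steps.

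**Lemma 3.** *Fix a code and put $L=24TK$.*

*(a) We have $F(\sigma_q,u_q)=\langle\ell,q\rangle-\|Wq\|$, where $\|\ell\|_\infty\le2d$ and every column of $W$ has norm at most $L$.*

*(b) For every annotated controller $(\sigma_i,u)$, some $q\in Q$ has $F(\sigma_q,u_q)\ge F(\sigma_i,u)-13T^2K\beta$.*

*Proof.* For $(\sigma_q,u_q)$, the first sum in (3) is $\sum q^t(g,a,h)\langle\rho_a^t,g\rangle$. Moreover,

$$y^t_{a,z}(g')=\sum_{g,\;h:\,h(z)=g'}q^t(g,a,h)\,g,\qquad y^t_*(g')=q^{t+1}(g')\,g'. \tag{4}$$

These expressions are linear in $q$. Each variable occurs in at most $|Z|+1$ blocks, with a coefficient vector of norm at most $2d$. Its column in $W$ therefore has norm at most $12T\cdot2d(|Z|+1)\le L$. This proves (a).

For (b), write $u^t(m)=\mu^t(m)\bar u^t(m)$, where $\mu^t$ is a distribution and $\|\bar u^t(m)\|_\infty\le2$. This is possible by taking $\mu^t(m)$ proportional to $\|u^t(m)\|_\infty$, or arbitrary if $u^t=0$. Round $\bar u^t(m)$ to a nearest point $g^t(m)\in\Gamma$, and set $\hat u^t(m)=\mu^t(m)g^t(m)$.

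Then $\sum_m\|u^t(m)-\hat u^t(m)\|_\infty\le\beta$. Applying (2) to $u-\hat u$ shows that the score changes by at most $Td\beta+12T^2K\beta\le13T^2K\beta$.

Now draw $m\sim\mu^t$ and $a\sim\pi^t(\cdot\mid m)$. For every $z$, independently draw $m_z\sim\lambda^t(\cdot\mid m,a,z)$. Let $q^t$ be the distribution of

$$\big(g^t(m),\;a,\;z\mapsto g^{t+1}(m_z)\big),$$

with an arbitrary last component at step $T-1$. The first sum in (3) is the same for $(\sigma_q,u_q)$ and $(\sigma_i,\hat u)$. By (4), the vector $y^t(g')$ of the former is the sum of the vectors $y^t(m')$ of the latter over all $m'$ with $g^{t+1}(m')=g'$. By the triangle inequality, the penalty does not increase. □

## 4 Solving low-dimensional Dec-POMDPs

We now present the algorithm, prove guarantee (1), and reduce the memory requirement to polynomial space.

### 4.1 The list search algorithm

The algorithm builds one controller for each code and tries all combinations. Only its last line reads the transition, observation and reward tables.

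> **Algorithm 1: List search**
>
> **for** each agent $i$ **do**
> &emsp;$\mathcal L_i\leftarrow\emptyset$
> &emsp;**for** each code of agent $i$ **do**
> &emsp;&emsp;find $q\in Q$ maximizing $\langle\ell,q\rangle-\|Wq\|$ to within $\epsilon/(2n)$
> &emsp;&emsp;add $\sigma_q$ to $\mathcal L_i$
> **return** a joint controller of largest value in $\mathcal L_1\times\dots\times\mathcal L_n$

**Theorem 1.** *Let $K=d\max_i(|A_i||Z_i|+1)$ and $B=n^2TK^2\log^2(nTK/\epsilon)$. Each list $\mathcal L_i$ has $2^{O(B)}$ members and depends only on $A_i,Z_i,n,T,d,\epsilon$. On every Dec-POMDP, Algorithm 1 runs in time $2^{O(nB)}\operatorname{poly}(N)$. Its output $\hat\sigma$ satisfies, for every joint controller $\sigma$,*

$$v(\hat\sigma)\ge v(\sigma)-12\,T\,\Delta_d(\sigma)-\epsilon.$$

*Proof.* We have $\log(1/\beta)=O(\log(nTK/\epsilon))$. A code has $O(TrK)$ entries of $O(\log(T/\beta))$ bits, so there are $2^{O(B)}$ codes. The number of moves is $|A||\Gamma|^{|Z|+1}=2^{O(B)}$. Each linear program can thus be solved in time $2^{O(B)}$. A joint controller is evaluated by propagating occupancy states with at most $|S|2^{O(nB)}$ entries. This gives the time bound.

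For the value bound, put $w=v(\sigma)-12T\Delta_d(\sigma)$. Values are nonnegative, so we may assume $w>\epsilon$. Define

$$c_k=2T(1+1/n)^{n-k}\in[2T,\,2eT],\qquad k=0,\dots,n.$$

We claim that for each $k$ there is a joint controller whose first $k$ components belong to their lists, together with a surrogate satisfying

$$\Phi_{c_k}\ge w-k\epsilon/n.$$

For $k=0$, this is Lemma 1(c), because $2c_0+1\le12T$.

Suppose the claim holds for some $k<n$. The penalized value is positive, so Lemma 1(b) gives $\|x^t\|\le2$. Apply Lemma 2 to agent $k+1$ with $c=c_{k+1}$, noting that $(1+1/n)c_{k+1}=c_k$. Replace this agent's controller by the list member for the resulting code. Lemma 2(a), Lemma 3(b) and Lemma 2(b), in that order, give a new surrogate with

$$\Phi_{c_{k+1}}\ge w-\frac{k\epsilon}{n}-\gamma-13T^2K\beta-\frac{\epsilon}{2n}-\gamma,$$

where $K,r,\beta,\gamma$ are the parameters of this agent. Since $2\gamma+13T^2K\beta\le21T^2rK\beta\le\epsilon/(2n)$, the claim holds for $k+1$.

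At $k=n$, Lemma 1(a) shows that some listed joint controller has true value at least $w-\epsilon$. □

Because $B$ depends on $\epsilon$ only through its logarithm, we also obtain exact solutions.

**Corollary 1.** *If some optimal joint controller has dimension at most $d$, an optimal deterministic joint controller can be computed in time $2^{\operatorname{poly}(N,d)}$.*

*Proof.* Let $D\le2^N$ be the product of the denominators in the input. Every deterministic joint controller has a value in $D^{-1}\mathbb Z$, and so $v^*\in D^{-1}\mathbb Z$. Run Algorithm 1 with $\epsilon=1/(2D)$.

The value is affine in each individual distribution $\pi_i^t(\cdot\mid m)$ or $\lambda_i^t(\cdot\mid m,a,z)$. Replace these, one at a time, by their best deterministic choices. The value never decreases, so the result has value greater than $v^*-1/D$. It is therefore optimal. □

### 4.2 Planning in polynomial space

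The local programs have exponentially many variables. We solve them with polynomially many multiplicative updates, recomputing coordinates when they are needed. We use the following convergence result.

**Fact 3** ([Lu *et al.*, 2018]; see also [Bauschke *et al.*, 2017]). *Let $\psi$ be convex and continuous on a product of $T$ simplices with $J$ coordinates in all. Suppose it is twice differentiable at positive points, with $\nabla^2\psi(q)\preceq\Lambda\operatorname{diag}(1/q_j)$. Starting from uniform distributions, repeatedly multiply each $q_j$ by $\exp(-\partial_j\psi(q)/\Lambda)$ and normalize each simplex. After $k$ iterations, $\psi$ is within $\Lambda T\ln J/k$ of its minimum.*

This is the primal gradient scheme with negative entropy as its reference function.

**Lemma 4.** *Given a code, the coordinates of a rational $q$ as required by Algorithm 1 can be computed in space $\operatorname{poly}(n,T,K,1/\epsilon)$.*

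*Proof.* Put $\epsilon'=\epsilon/(2n)$, $\kappa=\epsilon'/(4TL)$ and $\Lambda=2L/\kappa$. Summing over the nonzero rows $w$ of $W$, define

$$\psi(q)=\sum_w\sqrt{\langle w,q\rangle^2+\kappa^2\langle|w|,q\rangle^2}-\langle\ell,q\rangle.$$

This function is convex. On $Q$, it exceeds $\|Wq\|-\langle\ell,q\rangle$ by an amount between 0 and $\kappa TL=\epsilon'/4$.

The Hessian of the Euclidean norm at $X$ has operator norm at most $1/\|X\|_2$. Hence, for positive $q$,

$$|\partial_j\partial_l\psi(q)|\le\sum_w\frac{2|w_j||w_l|}{\kappa\langle|w|,q\rangle},\qquad\text{so}\qquad\sum_l|\partial_j\partial_l\psi(q)|\,q_l\le\Lambda. \tag{5}$$

For any direction $p$, we have $2|p_jp_l|\le p_j^2q_l/q_j+p_l^2q_j/q_l$. Thus (5) gives $p^\top\nabla^2\psi\,p\le\Lambda\sum_jp_j^2/q_j$. By Fact 3, $k=\lceil4\Lambda T\ln J/\epsilon'\rceil$ iterations produce a score within $\epsilon'/2$ of the maximum. Since $\ln J=O(B)$, this number is polynomial.

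We next bound the precision. In the coordinates $\ln q_j$, inequality (5) makes the multiplicative update 2-Lipschitz in the maximum norm. Normalization is also 2-Lipschitz. Rounding errors therefore grow by at most $4^k$, and polynomially many bits suffice.

Also, $|\partial_j\psi|\le\sqrt2L+2d\le\Lambda$, so the exact iterates have coordinates at least $e^{-2k}/J$. Nonzero entries of $W$ have magnitude at least $\beta^2$. All denominators in the computation are therefore at least $2^{-\operatorname{poly}}$.

Entries of $W$ and $\ell$ are computable in polynomial time from their indices. A coordinate of one iterate is obtained from the previous iterate through a bounded nesting of exponentially long sums. Compute each sum term by term, recursively recomputing earlier coordinates. The recursion has depth $k$ and uses polynomial space per level.

Finally, round the last iterate to positive dyadic numbers and normalize. The score is $(L+2d)$-Lipschitz, so sufficient precision makes the additional loss at most $\epsilon'/2$. □

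Define **Low-Dim** to be the following promise problem. The input is a Dec-POMDP, a threshold $\tau$, and the integers $d$ and $1/\epsilon$ in unary. The task is to distinguish two cases:

- **Yes:** some $\sigma$ has $v(\sigma)-12T\Delta_d(\sigma)\ge\tau+\epsilon$.
- **No:** $v^*\le\tau$.

For hardness we use a standard *spot check* [Papadimitriou and Tsitsiklis, 1987; Condon *et al.*, 1997]. Consider a Boolean circuit of fan-in two whose inputs are observations and actions of one agent. After producing the inputs, the agent announces all gate values. At the outset, the environment secretly chooses one of $U$ tests uniformly: there is one test for the consistency of each gate, and one that the output is 1. The state stores only the test and at most three bits. Any announcement other than a correct accepting computation is caught with probability at least $1/U$.

**Theorem 2.** *Low-Dim is PSPACE-complete. In particular, it reduces in polynomial time to approximating the value of a finite-horizon POMDP to inverse-polynomial accuracy.*

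*Proof.* Enumerate the tuples of codes for accuracy $\epsilon/2$. By Lemma 4, the rules of the corresponding controllers are computable in polynomial space. Summing over trajectories estimates each joint value to within $\epsilon/8$ in polynomial space. Accept if some estimate exceeds $\tau+\epsilon/4$. This is correct by Theorem 1.

Hardness already holds for one agent, by a known argument. Every PSPACE language has a public-coin interactive proof with completeness 1 and soundness $1/2$ [Shamir, 1992]. Let the agent play the prover, spot check the verifier's final computation, and pay 1 if the check passes. The optimal value is 1 or at most $1-1/(2U)$. With $d=|S|$, every controller has $\Delta_d=0$. □

## 5 Lower bounds

We examine two possible improvements: shorter lists and a weaker hypothesis. For fixed $n$, $A_i$, $Z_i$ and $\epsilon$, Theorem 1 gives lists of log-size $O(d^2T\log^2(dT))$. This is optimal up to logarithmic factors.

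**Theorem 3.** *Let $d\ge4$, $T\ge2\log_2d$ and $\epsilon\le1/4$. Even for one agent with binary actions and observations, any environment-independent list with the value guarantee of Theorem 1 has $2^{\Omega(d^2T/\log d)}$ members.*

*Proof.* Put $k=\lfloor\log_2(d/2)\rfloor$ and $D=2^k$. A state consists of a $k$-bit index and one further bit. There are $2D\le d$ states, so every controller has dimension at most $d$.

Divide time into rounds of $k+1$ steps. The first round is unpaid, and $J=\lfloor T/(k+1)\rfloor-1\ge1$ paid rounds follow. In round $l$, the environment replaces the current index $i$ by a uniform index $j$. It sets the further bit to $X_l(i,j)$, where $X_l$ is a Boolean table. It then reveals $j$ bit by bit. In paid rounds, the agent earns 1 for guessing the further bit. The agent has seen both indices, so the optimal value is $J$.

Choose the tables uniformly at random. The observations do not depend on them. The value of a fixed controller is therefore $D^{-2}$ times a sum of $JD^2$ independent variables in $[0,1]$, each with mean $1/2$. By Hoeffding's inequality, this value reaches $3J/4$ with probability at most $\exp(-JD^2/8)$.

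The list must reach $J-\epsilon\ge3J/4$ for all tables. It thus has at least $\exp(JD^2/8)$ members. □

One might hope to replace dimension by the mutual information between the agents' memories. Independent questions do permit singly exponential approximation of one-round games with polynomially long questions and answers [Aaronson *et al.*, 2014]. The next theorem shows that even exact independence of the memories is insufficient.

**Theorem 4.** *Given a two-agent Dec-POMDP and $1/\epsilon$ in unary, it is NEXP-hard to distinguish the following cases.*

*(a) An optimal joint controller has value 1, and its two nodes are independent at every step.*

*(b) The optimal value is at most $1-\epsilon$.*

*Proof.* Every NEXP language has a polynomial-time verifier of the following form [Babai *et al.*, 1991; Arora and Barak, 2009, Chapter 11]. From coins $\omega$, it computes addresses $\alpha_1,\dots,\alpha_k\in\{0,1\}^p$, reads those bits of an oracle, and decides. On yes-instances, some oracle is always accepted. On no-instances, every oracle is accepted with probability at most $1/2$. We may assume that the addresses are distinct.

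We combine this verifier with the random-line technique of two-prover proofs [Feige and Lovász, 1992]. Let $\mathbb F$ be a field of characteristic two and polynomial size, with more than $2p$ nonzero elements. The environment secretly draws independent uniform $j\le k$, $\xi\in\mathbb F\setminus\{0\}$ and $l\le p$. There are three phases.

1. Agent 1 observes $\omega$ and uniform vectors $\nu_1,\dots,\nu_k\in\mathbb F^p$, bit by bit. It outputs polynomials $h_1,\dots,h_k$ of degree at most $p$. A spot-checked circuit tests that their values at zero are bits accepted by the verifier. The circuit also computes $\alpha_{j'}+\xi'\nu_{j'}$ and $h_{j'}(\xi')$ for all $j',\xi'$. The environment stores the announced $h_j(\xi)$ and the announced $l$-th coordinate of $\alpha_j+\xi\nu_j$.
2. Agent 1 is told $(j,\xi)$ and outputs $p$ field elements, one per step. Agent 2 observes these elements and nothing else. The $l$-th element is compared with the stored coordinate.
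3. Agent 2 outputs a field element, which is compared with the stored value.

The team earns 1 if all checks pass, and 0 otherwise. The model has polynomial size.

*Completeness.* Let $f$ be the multilinear extension of an accepted oracle. Agent 1 uses $h_j(\xi)=f(\alpha_j+\xi\nu_j)$, and agent 2 applies $f$ to the point it receives. This earns 1.

On learning $(j,\xi)$, agent 1 forgets everything except the requested point. It then erases each coordinate as it is sent. Before the transmission, agent 2 has a single node. From then on, the agents hold disjoint coordinates of a uniform point of $\mathbb F^p$. Their nodes are therefore always independent.

*Soundness.* Fix deterministic policy trees. Agent 2's answers define a function $f:\mathbb F^p\to\mathbb F$. For each $(\alpha,\nu)$, at most one polynomial of degree at most $p$ agrees with $\xi\mapsto f(\alpha+\xi\nu)$ on at least three quarters of the nonzero $\xi$. Indeed, two such polynomials would agree at more than $p$ points. Let $O(\alpha,\nu)$ be that polynomial's value at zero if it exists and this value is a bit. Otherwise, put $O(\alpha,\nu)=0$.

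Choosing an independent uniform $\nu$ for each address turns $O$ into a random oracle. Since the queried addresses are distinct, the verifier rejects the answers $O(\alpha_j,\nu_j)$ with probability at least $1/2$. Fix $\omega,\nu_1,\dots,\nu_k$ for which it rejects.

If agent 1 does not announce a correct accepting computation, the spot check fails with probability at least $1/U$. Otherwise, some bit $h_j(0)$ differs from $O(\alpha_j,\nu_j)$. For this $j$, we have $h_j(\xi)\ne f(\alpha_j+\xi\nu_j)$ for more than a quarter of the nonzero $\xi$.

For such a pair $(j,\xi)$, sending the correct point fails the last check. Sending any other point fails the coordinate check with probability at least $1/p$. Hence

$$v^*\le1-\tfrac12\min\{1/U,\;1/(4kp)\}.\qquad\square$$

Proposition 1 and Theorem 4 both relay a string from one agent to the other. In the first, the state retains one coordinate of the string, and the dimension stays small. In the second, it retains an oracle-dependent function of the string, which can have exponential rank across the two memories. Dimension detects this difference, while mutual information between the memories does not.

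## 6 Conclusion

We have shown that low-dimensional occupancy states reduce approximate Dec-POMDP planning to the complexity of POMDP planning. The hypothesis is needed for only one policy, after that policy has forgotten whatever it chooses. The guarantee degrades linearly with the Hajnal distance from low dimension. When that distance is zero for an optimal policy, exact planning takes singly exponential time.

These are worst-case complexity results. Algorithm 1 is not practical as written, and it does not certify that a low-dimensional optimal policy exists. A natural next step is to replace its enumeration of codes by heuristic search. It also remains open whether the exact result of Corollary 1 can be achieved in polynomial space.

## References

[Aaronson *et al.*, 2014] S. Aaronson, R. Impagliazzo, and D. Moshkovitz. AM with multiple Merlins. In *CCC*, 2014.

[Arora and Barak, 2009] S. Arora and B. Barak. *Computational Complexity: A Modern Approach*. Cambridge University Press, 2009.

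[Babai *et al.*, 1991] L. Babai, L. Fortnow, and C. Lund. Non-deterministic exponential time has two-prover interactive protocols. *Computational Complexity*, 1:3–40, 1991.

[Bauschke *et al.*, 2017] H. H. Bauschke, J. Bolte, and M. Teboulle. A descent lemma beyond Lipschitz gradient continuity: First-order methods revisited and applications. *Mathematics of Operations Research*, 42(2), 2017.

[Becker *et al.*, 2004] R. Becker, S. Zilberstein, V. Lesser, and C. V. Goldman. Solving transition independent decentralized Markov decision processes. *JAIR*, 22, 2004.

[Bernstein *et al.*, 2002] D. S. Bernstein, R. Givan, N. Immerman, and S. Zilberstein. The complexity of decentralized control of Markov decision processes. *Mathematics of Operations Research*, 27(4), 2002.

[Boularias and Chaib-draa, 2008] A. Boularias and B. Chaib-draa. Exact dynamic programming for decentralized POMDPs with lossless policy compression. In *ICAPS*, 2008.

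[Cohen and Peng, 2015] M. B. Cohen and R. Peng. $\ell_p$ row sampling by Lewis weights. In *STOC*, 2015. arXiv:1412.0588.

[Condon *et al.*, 1997] A. Condon, J. Feigenbaum, C. Lund, and P. Shor. Random debaters and the hardness of approximating stochastic functions. *SIAM Journal on Computing*, 26(2), 1997.

[Dibangoye *et al.*, 2013] J. S. Dibangoye, C. Amato, O. Buffet, and F. Charpillet. Optimally solving Dec-POMDPs as continuous-state MDPs. In *IJCAI*, 2013. Extended version in *JAIR*, 55, 2016.

[Feige and Lovász, 1992] U. Feige and L. Lovász. Two-prover one-round proof systems: Their power and their problems. In *STOC*, 1992.

[Kannan and Theobald, 2010] R. Kannan and T. Theobald. Games of fixed rank: A hierarchy of bimatrix games. *Economic Theory*, 42, 2010.

[Kao and Subramanian, 2022] H. Kao and V. Subramanian. Common information based approximate state representations in multi-agent reinforcement learning. In *AISTATS*, 2022.

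[Koops *et al.*, 2023] W. Koops, N. Jansen, S. Junges, and T. D. Simão. Recursive small-step multi-agent A* for Dec-POMDPs. In *IJCAI*, 2023.

[Lindenstrauss and Tzafriri, 1977] J. Lindenstrauss and L. Tzafriri. *Classical Banach Spaces I*. Springer, 1977.

[Liu and Moitra, 2025] A. Liu and A. Moitra. Model stealing for any low-rank language model. In *STOC*, 2025.

[Liu and Zhang, 2023] X. Liu and K. Zhang. Partially observable multi-agent RL with (quasi-)efficiency: The blessing of information sharing. In *ICML*, 2023.

[Liu *et al.*, 2026] X. Liu, H. You, and K. Zhang. Principled learning-to-communicate with quasi-classical information structures. arXiv:2603.03664, 2026.

[Lu *et al.*, 2018] H. Lu, R. M. Freund, and Y. Nesterov. Relatively smooth convex optimization by first-order methods, and applications. *SIAM Journal on Optimization*, 28(1), 2018.

[Nayak, 1999] A. Nayak. Optimal lower bounds for quantum automata and random access codes. In *FOCS*, 1999.

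[Oliehoek *et al.*, 2009] F. A. Oliehoek, S. Whiteson, and M. T. J. Spaan. Lossless clustering of histories in decentralized POMDPs. In *AAMAS*, 2009.

[Oliehoek *et al.*, 2021] F. A. Oliehoek, S. Witwicki, and L. P. Kaelbling. A sufficient statistic for influence in structured multiagent environments. *JAIR*, 70, 2021.

[Papadimitriou and Tsitsiklis, 1987] C. H. Papadimitriou and J. N. Tsitsiklis. The complexity of Markov decision processes. *Mathematics of Operations Research*, 12(3), 1987.

[Petrik and Zilberstein, 2009] M. Petrik and S. Zilberstein. A bilinear programming approach for multiagent planning. *JAIR*, 35, 2009.

[Rabinovich *et al.*, 2003] Z. Rabinovich, C. V. Goldman, and J. S. Rosenschein. The complexity of multiagent systems: The price of silence. In *AAMAS*, 2003.

[Shamir, 1992] A. Shamir. IP = PSPACE. *Journal of the ACM*, 39(4), 1992.

[Talagrand, 1990] M. Talagrand. Embedding subspaces of $L_1$ into $\ell_1^N$. *Proceedings of the AMS*, 108(2), 1990.

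[Witwicki and Durfee, 2010] S. J. Witwicki and E. H. Durfee. Influence-based policy abstraction for weakly-coupled Dec-POMDPs. In *ICAPS*, 2010.
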